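# Finite-Sample, Locally Minimax Confidence Bands for the Contextually Optimal Assortment

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization choosing among decision aids needs to know which belong in the best toolkit in each context, and how certain that conclusion is. We study this question in the nonparametric, contextual multinomial logit (MNL) model with $n$ items, $N$ decisions and a $d$-dimensional context. The existing simultaneous confidence band for the optimal assortment is asymptotic, requires $N\gg n^{6+3d/2}$, and has no guarantee on its width. We construct a band that is valid at every sample size. In the same setting, its width vanishes once $N\gg n$ for constant utilities and once $N\gg n\log n$ for arbitrary contextual utilities. Both thresholds are necessary, and both rates are minimax optimal. We also bound the information needed near each individual preference function, from above and below, by the packing numbers of its near-ties. The band allows adaptively offered assortments and, for constant utilities, arbitrary preference ratios.

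**Keywords:** optimal assortment, confidence band, decision model, nonparametric statistics

## 1 Introduction

A clinic may have many decision aids available, and the ones worth offering vary with the clinical situation. Usage records show which aid was chosen from each offered set. The clinic would like to certify, for all situations at once, that certain aids belong in the best toolkit and that others do not. We ask how much data such a certificate requires.

*Nonparametric, Contextual Preference Estimation and Assortment Optimization*, cited as [NCP], formalized this problem in the contextual MNL model. Its Theorem 4.2 states asymptotic simultaneous coverage for a bootstrap band. It assumes uniformly sampled assortments, comparable preferences, two bounded derivatives, and $n^3\log N\lesssim N^{\varepsilon}$ for some $\varepsilon<2/(4+d)$. We strengthen that theorem and prove matching lower bounds.

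### 1.1 Recent Literature

The closest work is [NCP]. It builds on the non-contextual assortment tests of Shen et al. (2023) and the contextual ranking bands of Wang et al. (2024). Han et al. (2025) study offline regret without context. Zhang et al. (2026) and Lee and Oh (2026) obtain confidence bounds for linear MNL models. Chen et al. (2021) show that online regret without context or capacity constraints need not depend on $n$.

Our band is a confidence region for a family of level sets. Mammen and Polonik (2013), Sommerfeld et al. (2018) and Qiao and Polonik (2019) give asymptotic regions calibrated near the boundary of a level set. Reeve et al. (2023) give finite-sample inner sets for a single Hölder regression function, with worst-case optimal regret.

Several of our tools have precedents. Counting selections between no-selection events is due to Agrawal et al. (2019), and Liang et al. (2023) pause a related count while an item is unavailable. Our predictable weights adapt the residual-correction idea of Deshpande et al. (2018). Correcting for multiplicity only over plausible near-ties follows Chernozhukov et al. (2013) and Zrnic and Fithian (2024). We iterate this correction in the manner of successive elimination (Even-Dar et al., 2006). The lower bounds use the classical mixture and Assouad methods (Tsybakov, 2009).

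### 1.2 Contributions

Throughout, $s>0$ is the smoothness and $\gamma=s/(2s+d)$. The setting of [NCP] has $s=2$.

**Utility gap estimation.** We estimate the gaps that determine the optimal assortment at a rate governed by the number of no-selection events. For constant utilities, the bound has no further dependence on $n$ or on preference ratios. It applies even when most items are never selected.

**Finite-sample inference at the minimax rate.** Our band has simultaneous coverage with no growth condition. In the setting of [NCP], it decides every item whose normalized gap exceeds a constant times
$$\left(\frac{n\log(N/n)}{N}\right)^{\gamma}\ \text{ for constant utilities},\qquad \left(\frac{n\log N}{N}\right)^{\gamma}\ \text{ for arbitrary utilities}.$$
No valid band improves either rate.

**Optimality near each preference function.** The same band adapts to the size of the set of near-ties. When $d=1$, $s\ge1$ and the assortment changes at finitely many regular points, simultaneous coverage costs no logarithm of the sample size. When $d\ge2$, the logarithm is necessary whenever a continuous gap changes sign.

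### 1.3 Organization

Section 2 gives the model and assumptions. Section 3 constructs the estimator, and Section 4 presents the band and its optimality. Proofs are in the Supplementary Materials and use no result of [NCP].

## 2 Preliminaries

### 2.1 Decision Model

Let $\Omega=[0,1]^d$, with the supremum distance. In round $t$ we observe a context $X_t\in\Omega$, an assortment $S_t\subseteq[n]$ and a decision $Y_t\in S_t\cup\{0\}$. We call $Y_t=0$ a *refusal*.

Let $\mathcal F_0$ contain any initial randomization, including the finite number of rounds. Let $\mathcal F_t$ add the first $t$ rounds, and let $\mathcal G_t=\sigma(\mathcal F_{t-1},X_t,S_t)$. We assume
$$\mathbb P(Y_t=i\mid\mathcal G_t)=\frac{v_i(X_t)}{1+\sum_{k\in S_t}v_k(X_t)},\qquad i\in S_t\cup\{0\},\tag{2.1}$$
where $v_0=1$ and $v_i=e^{\beta_i}$. In the notation of [NCP], $\beta_i=\theta_i-\theta_0$. The law of the initial randomization and the law of $(X_t,S_t)$ given $\mathcal F_{t-1}$ do not depend on $\beta$.

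The *random assortment design* of [NCP] is a special case. Each subset of $[n]$ is retained independently with probability $p$ and, if retained, is offered $L$ times. Contexts are drawn independently from a density with values in $[c_f,C_f]$, where $c_f>0$. We write $N=2^npL$.

### 2.2 Utility and Optimal Assortment

Item $i$ has a known Borel utility $r_i(x)>0$. Let $\mathcal S^*(x)$ be the smallest maximizer of
$$R(S;x)=\frac{\sum_{i\in S}r_i(x)v_i(x)}{1+\sum_{i\in S}v_i(x)}.$$
For $z>0$, define
$$G(x,z)=\sum_{i=1}^n\left(\frac{r_i(x)}z-1\right)_+v_i(x),\qquad g_k(x)=\min\{G(x,r_k(x)),2\}-1\in[-1,1].$$

The inequality $R(S;x)\ge z$ is equivalent to $\sum_{i\in S}(r_i/z-1)v_i\ge1$. Hence the optimal value is the root of $G(x,\cdot)=1$, and $\mathcal S^*(x)$ consists of the items whose utility exceeds that root. This gives the rule of Talluri and van Ryzin (2004):
$$k\in\mathcal S^*(x)\iff g_k(x)<0.\tag{2.2}$$
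The *gap* $g_k$ is the marginal utility gap $\Delta_k$ of [NCP], divided by $e^{\theta_0}r_k$ and capped at $1$. Since $y\mapsto\min(e^y,2)$ is 2-Lipschitz, changing every $\beta_i$ by at most $\delta$ changes $g_k$ by at most $2\delta$.

### 2.3 Inference on Optimal Assortment

A *band* declares each pair $(x,k)$ in, out or undecided. It *covers* if all its declarations are correct, that is, if
$$\widehat{\mathcal S}_L(x)\subseteq\mathcal S^*(x)\subseteq\widehat{\mathcal S}_U(x)\quad\text{for all }x\in\Omega.$$
Here $\widehat{\mathcal S}_L$ contains the items declared in, and $\widehat{\mathcal S}_U$ those not declared out.

A band that declares nothing always covers, so we also need a measure of width. A band *achieves resolution $\rho$* if it covers and decides every pair with $|g_k(x)|>\rho$. We take $\alpha\in(0,0.1]$ throughout.

### 2.4 Assumptions

**Assumption 1** (Preference Values). Let $s_0=\lceil s\rceil-1$. The partial derivatives of each $\beta_i$ of orders $1,\dots,s_0$ are bounded by $B$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $B$. We write $\beta\in\mathcal H(B)$.

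**Assumption 2** (Information). The rounds form $d$ consecutive folds $I_1,\dots,I_d$. For a known $m\ge0$, every item $i$, every fold $a$ and every Borel $A\subseteq\Omega$, almost surely
$$\sum_{t\in I_a}\mathbb P(X_t\in A,\ i\in S_t,\ Y_t=0\mid\mathcal F_{t-1})\ge m|A|.$$
The folds and $m$ may be $\mathcal F_0$-measurable. Results stated in terms of $m$ then hold conditionally on $\mathcal F_0$.

**Assumption 3** (Utilities). For some $M\ge2$, one of the following holds.

- (a) The utilities are constants in $[1,M]$. Set $\Lambda=1$.
- (b) The utilities are $M$-Lipschitz with values in $[1,M]$, and $\sum_iv_i\le M$. Set $\Lambda=1$.
- (c) The utilities are arbitrary, and every $v_i\ge1/M$. Set $\Lambda=n$.

We call preferences *comparable* if $1/M\le v_i\le M$ for all $i$. This holds under the bounded condition number of [NCP], so case (c) contains that setting.

For lower bounds we use a converse to Assumption 2. It asks for a number $\bar m$ and an event $\Gamma\in\mathcal F_0$ with $\mathbb P(\Gamma)\ge7/8$, on which
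$$\sum_t\mathbb P_\beta(X_t\in A,\ Y_t=0\mid\mathcal F_{t-1})\le\bar m|A|\quad\text{for every Borel }A.\tag{2.3}$$

**Lemma 2.1.** In the random assortment design, suppose $1+\sum_iv_i\le W$. Assign each retained assortment, with its $L$ rounds, to an independent uniform fold. Let $N_{ia}$ count the rounds of fold $a$ that offer $i$.

1. Assumption 2 holds with $m=c_f\min_{i,a}N_{ia}/W$.
2. If $2^np\ge16d\log(nd/\alpha)$, then $m\ge c_fN/(4dW)$ with probability at least $1-\alpha$.
3. Condition (2.3) holds with $\bar m=8C_fN$. If every $v_i\ge1/M$, it also holds with $\bar m=16C_fMN/n$.

Thus we may take $m\asymp\bar m\asymp N/n$ for comparable preferences, and $m\asymp\bar m\asymp N$ when $\sum_iv_i\le M$. See Section D for the proof.

Constants $c,C$ depend only on $(s,d,B,M)$, and also on $(c_f,C_f)$ in statements about the random assortment design.

## 3 Estimation

### 3.1 Preference Parameter Estimation

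Fix an accuracy $0<\epsilon\le2^{-d-2}$, assume $m>0$, and set
$$\ell=m\epsilon^{1/\gamma},\quad h=\frac1{\lceil\epsilon^{-1/s}\rceil},\quad K=\lceil\epsilon^{-1/d}\rceil,\quad \mu=m\left(\frac hK\right)^d,\quad q=\lceil\mu/2\rceil.$$
Let $\mathcal Q_\epsilon$ partition $\Omega$ into cubes of side $h$. We work on one cube $Q$ at a time and divide it into $K^d$ equal subcubes, called *strata*.

A round with $X_t\in Q$ is *recorded for $i$* if it offers $i$ and fewer than $q$ refusals have so far been recorded for $i$ in its fold and stratum. Let $\chi_{ti}$ indicate this event. It is $\mathcal G_t$-measurable.

Let $\mathcal P$ be the polynomials of degree at most $s_0$ on $Q$, and let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto $\mathcal P$. Put $\psi_t=q^{-1}\Pi\mathbb 1_b$ if $X_t$ lies in stratum $b$, and $\psi_t=0$ if $X_t\notin Q$. Define operators on $\mathcal P$ by
$$\Pi_{ia}P=\sum_{t\in I_a}\chi_{ti}\mathbb 1\{Y_t=0\}P(X_t)\psi_t,\qquad D_{i0}=\mathrm{Id},\qquad D_{ia}=D_{i,a-1}(\mathrm{Id}-\Pi_{ia}).$$
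Our estimator on $Q$ is the polynomial
$$\widehat v_i=\sum_t\omega_{ti}\mathbb 1\{Y_t=i\},\qquad \omega_{ti}=\chi_{ti}D_{i,a-1}\psi_t\quad(t\in I_a).\tag{3.1}$$

The first fold counts selections per refusal and projects the result onto $\mathcal P$. Each later fold corrects the error caused by the irregular positions of earlier refusals. Every weight is fixed before its decision is seen, so the noise from all items can be treated as one martingale.

### 3.2 Utility Gap Estimation

Define $\widehat G$ by substituting $\widehat v_i$ into $G$, and let
$$\widehat g^{\,\epsilon}_k(x)=\min\Big\{\sup_{z\ge r_k(x)}\widehat G(x,z),\,2\Big\}-1.$$

**Theorem 3.1.** Suppose Assumptions 1–3 hold and $\ell\ge\max(2,\log\Lambda)$. There is $C_*=C_*(s,d,B,M)$ such that, for every $Q\in\mathcal Q_\epsilon$,
$$\mathbb P\Big(\sup_{x\in Q}\max_k|\widehat g^{\,\epsilon}_k(x)-g_k(x)|>C_*\epsilon\Big)\le e^{-\ell}.$$
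In case (c), the same bound holds for $\sup_{x\in Q}\max_i|\widehat v_i(x)/v_i(x)-1|$.

See Section A for the proof.

**Remark 3.2** (Entrywise rate). Suppose preferences are comparable, $m\asymp N/n$ and $N\ge Cn\log N$. Choose $\epsilon$ so that $\ell=11\log(nm)+d$. A union bound over at most $2^dm$ cubes gives, with probability at least $1-(nm)^{-10}$,
$$\sup_x\max_i|\log\widehat v_i(x)-\beta_i(x)|\le C(n\log N/N)^\gamma.$$
Centering to the sum-zero parameter $\theta$ at most doubles this error.

For $s=2$, Theorem 3.1 of [NCP] states the $\ell_2$ rate $\sqrt n(\log N/N)^\gamma$. Our bound improves the resulting entrywise rate by the factor $n^{1/2-\gamma}$. In $\ell_2$, our bound has an extra factor $n^\gamma$. That factor is necessary when smoothness is imposed coordinatewise, so the stated $\ell_2$ rate cannot hold uniformly over this class when $n/\log N\to\infty$.

**Proposition 3.3.** Consider the random assortment design with $N\ge n\ge2$. For every estimator $\widehat\theta$, there is a sum-zero $\theta$ with comparable preferences and $\beta\in\mathcal H(B)$ such that $\sup_x\|\widehat\theta(x)-\theta(x)\|_2\ge c\sqrt n(n/N)^\gamma$ with probability at least $1/7$.

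See Section D for the proof.

## 4 Inference

### 4.1 Setup and Motivation

By (2.2), we need only the signs of the gaps. High accuracy matters only on the sets of near-ties,
$$Z_\beta(\tau)=\{x\in\Omega:\min_k|g_k(x)|\le\tau\}.$$
Note that $Z_\beta(\tau)=\Omega$ for $\tau\ge1$. Let $\mathcal N_\beta(\tau)$ be the largest number of points of $Z_\beta(\tau)$ with pairwise distances at least $\tau^{1/s}$. For $\rho\in(0,1]$, define
$$H_\beta(\rho,\alpha)=\sup\Big\{\tau^{-1/\gamma}\log\frac{\mathcal N_\beta(\tau)}\alpha:\ \rho\le\tau\le1,\ Z_\beta(\tau)\ne\emptyset\Big\}.\tag{4.1}$$
We show that this quantity measures the information needed for resolution $\rho$ near $\beta$.

### 4.2 Inferential Theory

Fix $C_0\ge\max(2C_*,2^{d+2})$. Let $w_j=2^{-j}$, $\epsilon_j=w_j/C_0$ and $\ell_j=m\epsilon_j^{1/\gamma}$. Write $\widehat g^{\,j}_k$ for the estimator at accuracy $\epsilon_j$, and $\#_j(A)$ for the number of cubes of $\mathcal Q_{\epsilon_j}$ that meet $A$.

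---

**Algorithm 1** Confidence Band Construction

Start with all pairs undecided and $A_2=A_3=\Omega$. For $j=3,4,\dots$:

1. Stop if $A_j=\emptyset$ or $\ell_j<2\log(\Lambda\,\#_j(A_{j-1})/\alpha)$.
2. For each undecided $(x,k)$ with $x\in A_j$, declare it in if $\widehat g^{\,j}_k(x)<-w_j$, and out if $\widehat g^{\,j}_k(x)>w_j$.
3. Set $A_{j+1}=\{x\in A_j:\min_k|\widehat g^{\,j}_k(x)|\le3w_j\}$.

---

The algorithm terminates because $\ell_j\to0$. Line 1 counts the *previous* active set. This lag places a deterministic set between the region we count and the region we test, which lets every step reuse the same data.

**Theorem 4.1** (Coverage). Under Assumptions 1–3, the band of Algorithm 1 covers with probability at least $1-\alpha$.

**Theorem 4.2** (Resolution). Suppose the true parameter $\beta^*$ satisfies Assumptions 1–3. Let $\rho\in(0,1]$, and let $\beta$ be any function with $\sup_{x,i}|\beta_i(x)-\beta_i^*(x)|\le2\rho$, for example $\beta^*$ itself. If
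$$m\ge C\,H_\beta(\rho,\alpha/\Lambda),$$
then the band achieves resolution $\rho$ with probability at least $1-\alpha$. Here $C$ depends only on $(s,d,C_0)$ and grows at most polynomially in $C_0$.

**Theorem 4.3** (Local Lower Bound). Fix any utilities, any $\beta\in\mathcal H(B/2)$ and $0<\rho\le1/20$. Suppose (2.3) holds with $\bar m\ge\log(1/\alpha)$. Consider any band that

- covers with probability at least $1-\alpha$ at every element of $\mathcal H(B)$ within uniform distance $1/2$ of $\beta$, and
- achieves resolution $\rho$ with probability at least $1/2$ at both $\beta+2\rho\mathbf 1$ and $\beta-2\rho\mathbf 1$.

Then $\bar m\ge c\,H_\beta(\rho,\alpha)$.

Algorithm 1 uses neither $\beta$ nor $\rho$. When $m\asymp\bar m$ and $\Lambda$ is bounded, Theorems 4.2 and 4.3 show that it needs the least possible information, up to a constant, near every such $\beta$. We now specialize to the setting of [NCP].

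**Corollary 4.4** (Minimax Rate). Consider the random assortment design with $n\ge2$ and $N\ge2n$, and the class of comparable preferences in $\mathcal H(B)$. Set
$$\rho_N=\left(\frac{n\log(\Lambda N/n)}N\right)^\gamma,$$
where $\Lambda=1$ for constant utilities in $[1,M]$ and $\Lambda=n$ for arbitrary utilities. Constants may also depend on $\alpha$ and $C_0$.

1. With $m$ from Lemma 2.1 and $W=1+nM$, the band covers with probability at least $1-\alpha$. If $2^np\ge16d\log(nd/\alpha)$, it achieves resolution $C\rho_N$ with probability at least $1-2\alpha$.
2. In each case there are utilities for which no band with coverage $1-\alpha$ over the class achieves resolution $c\min(\rho_N,1)$ with probability at least $1/2$ throughout the class.

The rate $\rho_N$ vanishes exactly when $N/n\to\infty$ in the first case, and exactly when $N/(n\log n)\to\infty$ in the second. The expected number of distinct assortments need only be of order $\log n$, compared with $n\log n$ in [NCP]. Section B proves these four results.

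**Remark 4.5** (Many items). Suppose $\sum_iv_i\le M$ in case (a) or (b). Lemma 2.1 and the same calculation give resolution $C(\log N/N)^\gamma$. This rate does not involve $n$, which may be exponential in $2^np$.

**Remark 4.6** (When the logarithm is needed). Let $d=1$ and $s\ge1$. Suppose $\min_k|g_k(x)|\ge c_0\operatorname{dist}(x,F)$ for a finite nonempty set $F$. Then $\mathcal N_\beta(\tau)\le|F|(1+2/c_0)$ for all $\tau\le1$. For fixed $\alpha,\Lambda,F,c_0$, the resolution is therefore $O(m^{-\gamma})$, and the band identifies $\mathcal S^*(x)$ outside an $O(m^{-\gamma})$-neighborhood of $F$.

Now let $d\ge2$, and suppose some continuous $g_k$ takes both signs. Join a ball where $g_k>0$ to a ball where $g_k<0$ by parallel segments. Each segment contains a zero, so $\mathcal N_\beta(\rho)\gtrsim\rho^{-(d-1)/s}$, with a constant depending on $g_k$. Theorem 4.3 then requires $\bar m\gtrsim\rho^{-1/\gamma}\log(1/\rho)$.

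### 4.3 Testing Procedure

Let $\kappa^*(x)=|\mathcal S^*(x)|$. To test $H_0:\kappa^*(x)\in\mathcal K_0$ for all $x$, reject if the interval $[\,|\widehat{\mathcal S}_L(x)|,|\widehat{\mathcal S}_U(x)|\,]$ misses $\mathcal K_0$ for some $x$. By Theorem 4.1, the Type I error is at most $\alpha$ at every sample size. Under Theorem 4.2, the power is at least $1-\alpha$ whenever, for some $x$,
$$\big[\,|\{k:g_k(x)<-\rho\}|,\ |\{k:g_k(x)\le\rho\}|\,\big]\cap\mathcal K_0=\emptyset.$$

The finite-sample guarantee uses known values of $B$, $M$ and $c_f$. Asymptotic coverage in the setting of [NCP] does not need them. Let $C_0\to\infty$ arbitrarily slowly and take $m=\min_{i,a}N_{ia}/(nC_0)$. Theorem 4.1 applies once $C_0$ exceeds a constant, and the resolution loses only a power of $C_0$.

## 5 Conclusion

The cost of certifying a contextually optimal assortment is governed by the number of refusals and the size of the set of near-ties. This gives finite-sample bands and replaces the requirement $N\gg n^{6+3d/2}$ by necessary and sufficient conditions. Our constants are conservative, and we have not tried to optimize them. For arbitrary utilities and growing $n$, the local bounds differ by a factor $n$ inside the logarithm. Corollary 4.4 shows that this factor is needed in the worst case, but its exact dependence on the utilities remains open.

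## References

- [NCP] *Nonparametric, Contextual Preference Estimation and Assortment Optimization.* Manuscript.
- Agrawal, Avadhanula, Goyal and Zeevi (2019). MNL-bandit: A dynamic learning approach to assortment selection. *Oper. Res.*
- Chen, Wang and Zhou (2021). Optimal policy for dynamic assortment planning under multinomial logit models. *Math. Oper. Res.*
- Chernozhukov, Lee and Rosen (2013). Intersection bounds: Estimation and inference. *Econometrica.*
- Deshpande, Mackey, Syrgkanis and Taddy (2018). Accurate inference for adaptive linear models. *ICML.*
- Even-Dar, Mannor and Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR.*
- Han, Zhong, Lu, Blanchet and Zhou (2025). Learning an optimal assortment policy under observational data. arXiv:2502.06777.
- Lee and Oh (2026). Optimal design for multinomial logit model with applications to best assortment identification. arXiv:2605.25592.
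- Liang, Mao and Wang (2023). Online joint assortment-inventory optimization under MNL choices. arXiv:2304.02022.
- Mammen and Polonik (2013). Confidence regions for level sets. *J. Multivariate Anal.*
- Qiao and Polonik (2019). Nonparametric confidence regions for level sets: Statistical properties and geometry. arXiv:1903.01430.
- Reeve, Cannings and Samworth (2023). Optimal subgroup selection. *Ann. Statist.*
- Shen, Chen, Fang and Lu (2023). Combinatorial inference on the optimal assortment in multinomial logit models. arXiv:2301.12254.
- Sommerfeld, Sain and Schwartzman (2018). Confidence regions for spatial excursion sets from repeated random field observations, with an application to climate. *JASA.*
- Talluri and van Ryzin (2004). Revenue management under a general discrete choice model of consumer behavior. *Manag. Sci.*
- Tsybakov (2009). *Introduction to Nonparametric Estimation.* Springer.
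- Wang, Han, Fang, Wang and Lu (2024). Confidence diagram of nonparametric ranking for uncertainty assessment in large language models evaluation. arXiv:2412.05506.
- Zhang, Han, Shan, Blanchet and Zhou (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.
- Zrnic and Fithian (2024). Locally simultaneous inference. arXiv:2212.09009.

# Supplementary Materials

## A Proof of Theorem 3.1

### A.1 Lemmas for Proof of Theorem 3.1

Let $\|\cdot\|$ be the supremum norm on $Q$. For a random function or scalar $F$, write $\|F\|_{(u)}=(\mathbb E\|F\|^u)^{1/u}$. We take coordinates on $\mathcal P$ in the monomial basis after rescaling $Q$ to the unit cube. The largest absolute coordinate is then equivalent to $\|\cdot\|$, with constants depending only on $(s,d)$.

Put $\bar v_i=\sup_\Omega v_i$. Assumption 1 gives $\bar v_i\le C_1v_i(x)$ for all $x$. At most $\bar q=dqK^d$ refusals are recorded for each item, and
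$$\bar q\ge mh^d/2\ge2^{-d-1}\ell/\epsilon^2\ge(d+2)\ell.\tag{A.1}$$
Decompose $\widehat v_i-v_i=\xi_i+e_i$, where
$$\xi_i=\sum_t\omega_{ti}\big(\mathbb 1\{Y_t=i\}-v_i(X_t)\mathbb 1\{Y_t=0\}\big).$$
See Section C for proofs of the following lemmas.

**Lemma A.1** (Weights and Bias). We have $\|\omega_{ti}\|\le C\chi_{ti}/\bar q$ and $\|e_i\|_{(\ell)}\le C\bar v_i\epsilon$.

**Lemma A.2** (Aggregated Noise). For fixed $\eta\in[-1,1]^n$ and $1\le u\le\bar q$,
$$\Big\|\sum_i\eta_i\xi_i\Big\|_{(u)}\le C\Big(1+\sum_i|\eta_i|\bar v_i\Big)\sqrt{u/\bar q}.$$

By (A.1), Lemma A.2 applies whenever $1\le u\le(d+2)\ell$, and then $\sqrt{u/\bar q}\le C\epsilon$.

### A.2 Proof of Estimation Rate

Define
$$\mathrm{Err}=\sup\{|\widehat G(x,z)-G(x,z)|:\ x\in Q,\ z\ge\min_ir_i(x),\ G(x,z)\le2\}.$$
We claim that $|\widehat g_k^{\,\epsilon}(x)-g_k(x)|\le\mathrm{Err}$ on $Q$. If $G(x,r_k(x))\le2$, this holds because $G(x,\cdot)$ is nonincreasing. Otherwise, continuity gives $z>r_k(x)$ with $G(x,z)=2$. Then $1-\mathrm{Err}\le\widehat g_k^{\,\epsilon}(x)\le1=g_k(x)$.

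By Markov's inequality for the $\ell$th moment, it suffices to show $\|\mathrm{Err}\|_{(\ell)}\le C\epsilon$.

**Case (a).** Let $\bar G(z)=\sum_i(r_i/z-1)_+\bar v_i$, and let $z_*\in[1,M]$ be the least $z\ge1$ with $\bar G(z)\le2C_1$. Every $z$ in the definition of Err is at least $z_*$. Since $(r_i-z)_+=\int_z^\infty\mathbb 1\{r_i>y\}\,dy$,
$$\mathrm{Err}\le\frac1{z_*}\int_{z_*}^M\Big\|\sum_{i:r_i>y}\xi_i\Big\|\,dy+\sum_i\Big(\frac{r_i}{z_*}-1\Big)_+\|e_i\|.$$
Minkowski's inequality and the two lemmas give
$$\|\mathrm{Err}\|_{(\ell)}\le\frac{C\epsilon}{z_*}\int_{z_*}^M\Big(1+\sum_{i:r_i>y}\bar v_i\Big)dy+C\epsilon\bar G(z_*)\le C\epsilon\big(M+2\bar G(z_*)\big)\le C'\epsilon.$$

**Case (b).** Here $\sum_i\bar v_i\le C_1M$, so the bias terms contribute at most $M\sum_i\|e_i\|_{(\ell)}\le C\epsilon$. For the noise, fix one polynomial coordinate and let $\xi_i'$ be its value for $\xi_i$. Set
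$$F(y,z)=\sum_i(r_i(y)/z-1)_+\xi_i',\qquad(y,z)\in\Omega\times[1,M].$$
This function is Lipschitz. Morrey's inequality on this fixed $(d+1)$-dimensional box states that
$$\sup|F|\le C\Big(\int(|F|+|\nabla F|)^{d+2}\Big)^{1/(d+2)}.$$
At almost every point, $F$ and its first partial derivatives are combinations of the $\xi_i'$ with deterministic coefficients bounded by $C$. Take $u=\max(\ell,d+2)$. Lemma A.2 bounds their $\|\cdot\|_{(u)}$ norms by $C\epsilon$. Minkowski's integral inequality then gives $\|\sup|F|\|_{(u)}\le C\epsilon$. Summing over the polynomial coordinates finishes this case.

**Case (c).** Since $\bar v_i\ge1/M$, the lemmas give $\|\widehat v_i/v_i-1\|_{(\ell)}\le C\epsilon(1+\bar v_i)/\bar v_i\le C'\epsilon$. Taking the maximum over $i$ costs a factor $n^{1/\ell}\le e$. Finally, $\mathrm{Err}\le2\max_i\|\widehat v_i/v_i-1\|$. This proves both assertions. ∎

## B Proofs for Inferential Procedure

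### B.1 Proof of Theorem 4.1

Write $Z$ for the near-tie sets of the true parameter. Call $j\ge3$ *admissible* if $Z(8w_j)\ne\emptyset$ and
$$\ell_j\ge2\log\big(\Lambda\,\#_j(Z(8w_j))/\alpha\big).$$
Given $\mathcal F_0$, admissibility is deterministic, and it implies $\ell_j\ge\max(2,\log\Lambda)$. Let $E$ be the event that, for every admissible $j$,
$$|\widehat g_k^{\,j}(x)-g_k(x)|\le w_j\quad\text{for all }x\in Z(8w_j)\text{ and all }k.$$
Theorem 3.1 and the relation $\ell_{j-1}\ge4\ell_j$ give
$$\mathbb P(E^c)\le\sum_{j\text{ admissible}}\#_j(Z(8w_j))e^{-\ell_j}\le\alpha\sum_{j\text{ admissible}}e^{-\ell_j/2}\le\alpha\sum_{u\ge0}e^{-4^u}<\alpha.$$

On $E$, we show by induction that every set constructed satisfies
$$Z(4w_j)\subseteq A_j\subseteq Z(8w_j).\tag{B.1}$$
This holds for $j=2,3$. Suppose it holds for $j-1$ and $j$, and that the algorithm does not stop at step $j$. Then
$$\emptyset\ne A_j\subseteq Z(8w_j)=Z(4w_{j-1})\subseteq A_{j-1}.$$
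Line 1 therefore implies that $j$ is admissible, so the estimates are $w_j$-accurate on $A_j$. By (2.2), every declaration at step $j$ is correct.

A point of $Z(2w_j)$ lies in $A_j$ and has $\min_k|\widehat g_k^{\,j}|\le3w_j$, so it lies in $A_{j+1}$. A point of $A_{j+1}$ has $\min_k|g_k|\le4w_j$. This is (B.1) for $j+1$. Hence the band covers on $E$. ∎

### B.2 Proof of Theorem 4.2

Work on $E$. A context leaves the active set only after all its items are decided. After step $j$, every undecided pair therefore has $|g_k(x)|\le2w_j$. Let $j^*$ be the least $j\ge3$ with $2w_j\le\rho$. It suffices to show that the algorithm cannot stop at a step $j\le j^*$ with $A_j\ne\emptyset$.

Put $\tau=\min(1,32w_j)$. If $j=3$, then $\tau=1$. If $j>3$, then $\rho<4w_j$, and the gaps of $\beta$ and $\beta^*$ differ by at most $4\rho<16w_j$. In both cases $\tau\ge\rho$, and (B.1) gives
$$A_{j-1}\subseteq Z_{\beta^*}(16w_j)\subseteq Z_\beta(\tau).$$
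The last set is covered by $\mathcal N_\beta(\tau)$ balls of radius $\tau^{1/s}$. Each ball meets at most $(4(32C_0)^{1/s}+2)^d$ cubes of $\mathcal Q_{\epsilon_j}$. Hence, with $C'\le C\log C_0$,
$$2\log\frac{\Lambda\,\#_j(A_{j-1})}\alpha\le C'\log\frac{\Lambda\,\mathcal N_\beta(\tau)}\alpha\le C'\tau^{1/\gamma}H_\beta(\rho,\alpha/\Lambda).$$
Also $\ell_j\ge m(\tau/(32C_0))^{1/\gamma}$. So the algorithm continues if $m\ge C'(32C_0)^{1/\gamma}H_\beta(\rho,\alpha/\Lambda)$. ∎

### B.3 Proof of Theorem 4.3

We use the following lemma, proved in Section C.

**Lemma B.1.** Let $\mathbb P_0$ follow (2.1). For $\nu=1,\dots,J$, obtain $\mathbb P_\nu$ by multiplying the weight of one option $o_\nu\in\{0,\dots,n\}$ by $1+\delta_\nu(x)$. Suppose that $|\delta_\nu|\le1/2$, that all the $\delta_\nu$ have the same sign, and that perturbations of the same option have disjoint supports. Suppose that on an event $\Gamma\in\mathcal F_0$ of probability at least $7/8$,
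$$4\sum_t\mathbb E_0\big[\delta_\nu(X_t)^2\mathbb 1\{Y_t=o_\nu\}\mid\mathcal F_{t-1}\big]\le\kappa\quad\text{for all }\nu.$$
If an event $E$ has $\mathbb P_0(E)\ge1/2$ and $\mathbb P_\nu(E)\le\alpha$ for all $\nu\ge1$, then $\log(J/\alpha)\le22\kappa$.

Fix $\tau\in[\rho,1]$ with $Z_\beta(\tau)\ne\emptyset$. We bound the corresponding term of (4.1) by $C\bar m$. If $\tau>1/20$, that term is at most $C\log(1/\alpha)\le C\bar m$. Assume from now on that $\tau\le1/20$.

Take a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $[-1,1]^d$ and equal to $1$ near the origin. For a large constant $A=A(s,d,B)\ge1$, every translate of $5\tau\phi(\cdot/(A\tau^{1/s}))$ meets the smoothness bounds of Assumption 1 with constant $B/2$. Indeed, its derivatives of orders $1,\dots,s_0$ are at most $C/A$, and its Hölder constant is at most $CA^{-s}$.

From a maximal packing of $Z_\beta(\tau)$ of size $\mathcal N_\beta(\tau)$, greedily select points more than $2A\tau^{1/s}$ apart. This keeps at least a fraction $(4A+1)^{-d}$ of them. At each selected $x_\nu$, choose $k_\nu$ with $|g_{k_\nu}(x_\nu)|\le\tau$. At least half of these gaps are nonnegative, or at least half are nonpositive. Keep those $J\ge\max(1,c\,\mathcal N_\beta(\tau))$ points, and set $\sigma=1$ or $\sigma=-1$ respectively. Define
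$$\phi_\nu=\phi\Big(\frac{\cdot-x_\nu}{A\tau^{1/s}}\Big),\qquad\beta^0=\beta+2\sigma\rho\mathbf 1,\qquad\beta^\nu=\beta^0-5\sigma\tau\phi_\nu\mathbf 1.$$
These parameters lie in $\mathcal H(B)$, within distance $1/2$ of $\beta$.

Adding a common function to all coordinates multiplies $G$ by its exponential. Consider the pair $(x_\nu,k_\nu)$.

- If $\sigma=1$, its gap under $\beta^0$ is at least $e^{2\rho}-1>\rho$. Under $\beta^\nu$, its value of $G$ is at most $e^{\tau+2\rho-5\tau}<1$.
- If $\sigma=-1$, its gap under $\beta^0$ is at most $e^{-2\rho}-1<-\rho$. Under $\beta^\nu$, its value of $G$ is at least $e^{-2\tau-2\rho+5\tau}>1$.

Let $E$ be the event that the band gives all $J$ pairs their status under $\beta^0$. Resolution gives $\mathbb P_0(E)\ge1/2$, and coverage gives $\mathbb P_\nu(E)\le\alpha$.

Passing from $\beta^0$ to $\beta^\nu$ is equivalent to multiplying the refusal weight by $1+\delta_\nu=e^{5\sigma\tau\phi_\nu}$, with $|\delta_\nu|\le6\tau$. Refusal probabilities under $\beta^0$ are at most $e^{2\rho}$ times those under $\beta$. By (2.3), Lemma B.1 applies with
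$$\kappa=144\,e^{2\rho}\tau^2\bar m(2A\tau^{1/s})^d\le C\bar m\tau^{1/\gamma}.$$
Thus $\log(\mathcal N_\beta(\tau)/\alpha)\le C\log(J/\alpha)\le C'\bar m\tau^{1/\gamma}$. ∎

### B.4 Proof of Corollary 4.4

Write $y=N/n\ge2$.

**Part 1.** Coverage follows from Lemma 2.1 and Theorem 4.1. Since $\mathcal N_\beta(\tau)\le(2\tau^{-1/s})^d$,
$$H_\beta(\rho,\alpha/\Lambda)\le C\rho^{-1/\gamma}\log(2\Lambda/\rho).$$
Take $\rho=C_2\rho_N$ with $C_2\ge2$. If $\rho\ge1$, coverage already gives resolution $\rho$. Otherwise $1/\rho\le y$, and the display is at most $CC_2^{-1/\gamma}y$. Lemma 2.1 gives $m\ge cy$ with probability at least $1-\alpha$. Theorem 4.2 then applies for large $C_2$.

**Part 2.** Take $\beta=0$ and $\rho=c_2\min(\rho_N,1)$ with $c_2\le1/20$. Lemma 2.1 lets us take $\log(1/\alpha)\le\bar m\le Cy$. All parameters within distance $1/2$ of $0$ are comparable, since $M\ge2$. We show that a band with the stated properties forces
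$$y\ge c\rho^{-1/\gamma}\log(\Lambda/\rho).\tag{B.2}$$

For constant utilities, take $r=(2,1,\dots,1)$. Then $g_2\equiv0$ and $\mathcal N_0(\rho)\ge\rho^{-d/s}$, so Theorem 4.3 gives (B.2).

For arbitrary utilities, take $J'\ge\max(1,c\rho^{-d/s})$ disjoint bumps $\phi_\nu$ as in Section B.3, with $\tau=\rho$. For each $\nu$, choose distinct points $x_{\nu1},\dots,x_{\nu n}\in\Omega$ where $\phi_\nu=1$. At $x_{\nu i}$, give item $i$ utility $2$. Set all other utility values to $1$.

Under $\beta^0=2\rho\mathbf 1$, each $k\ne i$ has gap $e^{2\rho}-1>\rho$ at $x_{\nu i}$. Subtracting $5\rho\phi_\nu$ from coordinate $i$ alone makes these gaps negative. Under $\beta^0$, selecting $i$ is at most $e^{2\rho}$ times as likely as refusing. Apply Lemma B.1 to these $nJ'$ alternatives, with $\kappa\le C\bar m\rho^{1/\gamma}$ and with $E$ the event that all these pairs are declared out. This gives (B.2) with $\Lambda=n$.

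Finally, $\rho^{-1/\gamma}\ge c_2^{-1/\gamma}y/\log(\Lambda y)$. Using $\log u\le\sqrt u$,
$$\log(\Lambda/\rho)\ge\gamma\log(\Lambda\rho^{-1/\gamma})\ge(\gamma/2)\log(\Lambda y).$$
The right side of (B.2) is therefore at least $c'c_2^{-1/\gamma}y$, which is a contradiction for small $c_2$. ∎

## C Proofs of Lemmas from Sections A and B

### C.1 Proof of Lemma A.1

Scaling and the finite dimension of $\mathcal P$ give two facts. First, $\|\Pi F\|\le C|Q|^{-1}\int_Q|F|$. Second, any $P\in\mathcal P$ oscillates by at most $C\|P\|/K$ on a stratum. The first fact gives $\|\psi_t\|\le C/\bar q$.

We have $\Pi_{ia}P=\Pi F$, where $F$ equals, on each stratum, $q^{-1}$ times the sum of $P(X_t)$ over the refusals recorded there for $i$ in fold $a$. There are at most $q$ of these, so $\|F\|\le\|P\|$. Thus all $\Pi_{ia}$ and $D_{ia}$ have operator norm at most $C$. This proves the bound on $\omega_{ti}$.

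Let $U_i$ be the event that some stratum in some fold has fewer than $q$ refusals recorded for $i$. Outside $U_i$, we have $\|P-F\|\le C\|P\|/K$. Since $(\mathrm{Id}-\Pi_{ia})P=\Pi(P-F)$, each of the $d$ factors of $D_{id}$ then has norm at most $C/K$. As $K^{-d}\le\epsilon$, the operator norm of $D_{id}$ is always at most $C(\epsilon+\mathbb 1_{U_i})$.

By Assumption 1 and the chain rule, $v_i/\bar v_i$ has Hölder norm of order $s$ at most $C$. Taylor's theorem gives $P_i\in\mathcal P$ with $\|v_i-P_i\|\le C\bar v_i\epsilon$ and $\|P_i\|\le C\bar v_i$. The identity $D_{i,a-1}\Pi_{ia}=D_{i,a-1}-D_{ia}$ telescopes to
$$\sum_t\omega_{ti}\mathbb 1\{Y_t=0\}P_i(X_t)=P_i-D_{id}P_i.$$
Therefore
$$e_i=(P_i-v_i)-D_{id}P_i+\sum_t\omega_{ti}\mathbb 1\{Y_t=0\}(v_i-P_i)(X_t).$$
The sum has at most $\bar q$ nonzero terms, so $\|e_i\|\le C\bar v_i(\epsilon+\mathbb 1_{U_i})$.

It remains to bound $\mathbb P(U_i)$. Fix a fold and stratum, and let $\zeta$ count its refusals with $i$ offered. An indicator $I$ with conditional mean $p_t$ has $\mathbb E[2^{-I}\mid\mathcal F_{t-1}]\le e^{-p_t/2}$. The associated supermartingale and Assumption 2 give $\mathbb E2^{-\zeta}\le e^{-\mu/2}$. Hence
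$$\mathbb P(\zeta<q)\le2^{\mu/2}e^{-\mu/2}\le e^{-\mu/8}.$$
Since $K^d\le2^d/\epsilon$ and $\mu\ge4^{-d}\ell/\epsilon$,
$$\mathbb P(U_i)^{1/\ell}\le d\,2^d\epsilon^{-1}\exp\big(-4^{-d}/(8\epsilon)\big)\le C\epsilon.\qquad∎$$

### C.2 Proof of Lemma A.2

By Lemma A.1, each polynomial coordinate of $\sum_i\eta_i\xi_i$ equals $(C/\bar q)\,\Xi$, where
$$\Xi=\sum_t\sum_ic_{ti}\big(\mathbb 1\{Y_t=i\}-v_i(X_t)\mathbb 1\{Y_t=0\}\big).$$
Here $c_{ti}$ is $\mathcal G_t$-measurable and $|c_{ti}|\le|\eta_i|\chi_{ti}$. Put $V=\sum_i|\eta_i|\bar v_i$ and $V_t=\sum_i|c_{ti}|\bar v_i\le V$. Because at most $\bar q$ refusals are recorded for each item,
$$\sum_{t:Y_t=0}V_t\le\bar qV.$$

For $|\lambda|\le1/(4(1+V))$, define
$$b_t=\sum_iv_i(X_t)(e^{\lambda c_{ti}}-1),\qquad F_t=\begin{cases}e^{\lambda c_{ti}},&Y_t=i\ge1,\\1-b_t,&Y_t=0.\end{cases}$$
Then $|b_t|\le2|\lambda|V_t\le1/2$. Since $c_{ti}=0$ for $i\notin S_t$, model (2.1) gives $\mathbb E[F_t\mid\mathcal G_t]=1$.

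We use $\log(1-b)\ge-b-b^2$ for $|b|\le1/2$, and $e^y-1\le y+y^2$ for $|y|\le1$. At a refusal, these give
$$\log F_t\ge-\lambda\sum_ic_{ti}v_i(X_t)-\lambda^2V_t(1+4V).$$
Hence $\prod_tF_t\ge\exp(\lambda\Xi-4\lambda^2\bar q(1+V)^2)$. Since $\mathbb E\prod_tF_t=1$,
$$\mathbb Ee^{\lambda\Xi}\le\exp\big(4\lambda^2\bar q(1+V)^2\big).$$
Take $\lambda=\pm\sqrt{u/\bar q}\,/(4(1+V))$ to obtain $\mathbb Ee^{|\lambda\Xi|}\le2e^{u/4}$. The inequality $y^u\le(u/e)^ue^y$ for $y\ge0$ gives $\|\lambda\Xi\|_{(u)}\le u$. That is, $\|\Xi\|_{(u)}\le4(1+V)\sqrt{u\bar q}$. Summing over the coordinates proves the lemma. ∎

### C.3 Proof of Lemma B.1

Write $\pi_\nu=\mathbb P_0(Y_t=o_\nu\mid\mathcal G_t)$, and evaluate $\delta_\nu$ at $X_t$. The likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_0$ is $L_\nu=\prod_tL_{\nu t}$, where
$$L_{\nu t}=\frac{1+\delta_\nu\mathbb 1\{Y_t=o_\nu\}}{1+\delta_\nu\pi_\nu}.$$
Direct calculation gives
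$$\mathbb E_0[L_{\nu t}^2\mid\mathcal G_t]-1=\frac{\delta_\nu^2\pi_\nu(1-\pi_\nu)}{(1+\delta_\nu\pi_\nu)^2},\qquad\mathbb E_0[L_{\nu t}^{-1}\mid\mathcal G_t]-1=\frac{\delta_\nu^2\pi_\nu(1-\pi_\nu)}{1+\delta_\nu}.$$
Both are at most $4\delta_\nu^2\pi_\nu$. Put $z_t=4\mathbb E_0[\delta_\nu^2\pi_\nu\mid\mathcal F_{t-1}]$. The running products of $L_{\nu t}^2e^{-z_t}$ and of $L_{\nu t}^{-1}e^{-z_t}$ are supermartingales, so
$$\mathbb E_0[L_\nu^2\mathbb 1_\Gamma]\le e^\kappa,\qquad\mathbb E_0[L_\nu^{-1}\mathbb 1_\Gamma]\le e^\kappa.$$

For $\nu\ne\nu'$, either the options differ or $\delta_\nu\delta_{\nu'}=0$. Using the common sign of the perturbations,
$$\mathbb E_0[L_{\nu t}L_{\nu't}\mid\mathcal G_t]=\frac{1+\delta_\nu\pi_\nu+\delta_{\nu'}\pi_{\nu'}}{(1+\delta_\nu\pi_\nu)(1+\delta_{\nu'}\pi_{\nu'})}\le1.$$
Thus $\mathbb E_0[L_\nu L_{\nu'}\mathbb 1_\Gamma]\le\mathbb P(\Gamma)=\mathbb E_0[L_\nu\mathbb 1_\Gamma]$. The average $\bar L=J^{-1}\sum_\nu L_\nu$ therefore satisfies $\mathbb E_0[(\bar L-1)^2\mathbb 1_\Gamma]\le e^\kappa/J$.

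Since $\mathbb P_0(E\cap\Gamma)\ge3/8$, two applications of the Cauchy–Schwarz inequality give
$$\tfrac14\le\tfrac38-\alpha\le\mathbb E_0[(1-\bar L)\mathbb 1_{E\cap\Gamma}]\le\sqrt{e^\kappa/J},\qquad\tfrac9{64}\le\mathbb E_0[L_1\mathbb 1_E]\,\mathbb E_0[L_1^{-1}\mathbb 1_\Gamma]\le\alpha e^\kappa.$$
As $\alpha\le0.1$, the second inequality gives $\log(1/\alpha)\le7\kappa$. The first gives $\log J\le\kappa+\log16\le\kappa+2\log(1/\alpha)$. Together these yield $\log(J/\alpha)\le22\kappa$. ∎

## D Notes on the Random Assortment Design

### D.1 Proof of Lemma 2.1

Put the retained assortments and their folds in $\mathcal F_0$. The rounds are then conditionally independent, so we may order them by fold. Each has refusal probability at least $1/W$, which proves part 1.

The variable $N_{ia}/L$ is binomial with mean $2^np/(2d)$. By Chernoff's bound, it falls below half its mean with probability at most $\exp(-2^np/(16d))$. A union bound over $(i,a)$ proves part 2.

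The expected number of rounds is $N$, so Markov's inequality gives $\bar m=8C_fN$. If every $v_i\ge1/M$, the refusal probability is at most $M/(1+|S_t|)$, and
$$\mathbb E\sum_t\frac1{1+|S_t|}=Lp\sum_{k=0}^n\binom nk\frac1{k+1}\le\frac{2N}n.\tag{D.1}$$
Markov's inequality gives the second value of $\bar m$. ∎

### D.2 Proof of Proposition 3.3

Partition $\Omega$ into cubes of side $h=1/\lceil(N/n)^{1/(2s+d)}\rceil$ with centers $x_\nu$. Let $\phi_\nu=\phi(4(\cdot-x_\nu)/h)$, with $\phi$ as in Section B.3. For independent uniform signs $\sigma_{i\nu}$ and $1\le i\le\lfloor n/2\rfloor$, set
$$\theta_{2i}=-\theta_{2i-1}=c_1h^s\sum_\nu\sigma_{i\nu}\phi_\nu,$$
and set the remaining coordinates to zero. For small $c_1$, these parameters belong to the stated class.

Flipping one sign changes two weights, on one cube, by relative amounts at most $Cc_1h^s$. Each of the two items has selection probability at most $C/(1+|S_t|)$. A round in that cube therefore contributes at most $Cc_1^2h^{2s}/(1+|S_t|)$ to the Kullback–Leibler divergence. By (D.1), the total is at most $Cc_1^2h^{2s+d}N/n\le1/2$ for small $c_1$.

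By Pinsker's inequality, the sign of $\widehat\theta_{2i}(x_\nu)$ differs from $\sigma_{i\nu}$ with probability at least $1/4$. So with probability at least $1/7$, at least one eighth of the signs are wrong. On that event, some $x_\nu$ has at least $\lfloor n/2\rfloor/8$ coordinates in error by at least $c_1h^s$. The probability bound holds on average over the signs, and hence for some fixed choice of them. ∎
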